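# Bridging LTL$_f$ Inference to GNN Inference by a Fixed-Point Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2022) translate each formula of *linear temporal logic on finite traces* (LTL$_f$) into a graph neural network (GNN). Their main theorem states that the network accepts exactly the traces satisfying the formula. This note gives a short, self-contained proof for the same network and the same number of iterations. The true satisfaction values form a fixed point of the update rule, and a wrong output would trace back through more coordinates than the network has. The proof covers all formulae and all non-empty finite traces. As the theorem requires, the weights of a repeated operand, as in $p\wedge p$, are understood to add.

## Introduction

This note concerns the simulation of LTL$_f$ inference by neural networks. Such a simulation matters for learning formulae from traces, since it lets parameter training replace a discrete search. The learning approach `GLTLf` of Luo et al. (2022) rests on a result of this kind, their Theorem 1. For a formula with $L$ sub-formulae, an explicit network of dimension $L$, iterated $L$ times at each state, decides satisfaction.

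The established way to verify such a network is to follow its computation. One proves inductively that the $j$-th coordinate is correct from iteration $j$ onwards, with a case for each operator (Barceló et al. 2020). For LTL$_f$ this must be combined with an induction along the trace, because an until formula refers to itself at the next state. Each case then involves a position, a sub-formula and an iteration.

The proof below separates the logic from the computation. It first substitutes the true satisfaction values into the update rule and finds them unchanged. This step involves no iteration and no induction hypothesis. It then excludes a wrong output by counting coordinates, without looking at the individual operators again. No result of Luo et al., or of anyone else, is assumed.

## Preliminaries

**Notation.** The $j$-th entry of a vector $\mathbf{x}$ is written $(\mathbf{x})_j$ or $x_j$. The function $\sigma(x)=\min(\max(0,x),1)$ acts on vectors entry by entry.

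**Linear temporal logic.** Fix a finite set $\mathbb{P}$ of propositions, and call the members of $\mathbb{P}\cup\{\top,\bot\}$ *atoms*. LTL$_f$ formulae (De Giacomo and Vardi 2013) are built from atoms with $\neg$, $\wedge$, $\mathsf{X}$ and $\mathsf{U}$. A *trace* is a sequence $\pi=s_0,\ldots,s_n$ of subsets of $\mathbb{P}$, with $n\ge 0$. We count $\top$ as a member of every state and $\bot$ as a member of none. Satisfaction by the suffix $\pi_i=s_i,\ldots,s_n$ is given by

$$
\begin{array}{lcl}
\pi_i\models p &\text{iff}& p\in s_i \quad (p \text{ an atom}),\\
\pi_i\models\neg\alpha &\text{iff}& \pi_i\not\models\alpha,\\
\pi_i\models\alpha\wedge\beta &\text{iff}& \pi_i\models\alpha \text{ and } \pi_i\models\beta,\\
\pi_i\models\mathsf{X}\alpha &\text{iff}& i<n \text{ and } \pi_{i+1}\models\alpha,\\
\pi_i\models\alpha\,\mathsf{U}\,\beta &\text{iff}& \text{for some } r\in\{i,\ldots,n\},\ \pi_r\models\beta \text{ and } \pi_{r'}\models\alpha \text{ for all } i\le r'<r.
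\end{array}
$$

An index $r$ as in the last clause is a *witness at $i$*. We write $\pi\models\phi$ for $\pi_0\models\phi$.

**Sub-formulae.** List the distinct sub-formulae of $\phi$ as $\phi_1,\ldots,\phi_L$, in any order that places each formula after its proper sub-formulae. Then $\phi_1$ is an atom and $\phi_L=\phi$.

## Related Work

**Logic and GNNs.** The use of one coordinate per sub-formula, with shared weights and the activation $\sigma$, goes back to Barceló et al. (2020), who treat graded modal logic. Kuusisto and Lutz (2026) survey the area and also explain the construction by bottom-up evaluation. The network and the theorem considered here are due to Luo et al. (2022), who defer the proof to a technical report. I have not seen that report, so my comparison is with the inductive method of Barceló et al. as applied to their network.

**Temporal logic in other networks.** Walke et al. (2021) express until with the same weights $1,2,1$ in a layered architecture. Wan et al. (2024) simulate LTL$_f$ inference with another encoding. Alsmann, Noori, and Lange (2026) translate pure-past LTL$_f$ into state space models, arguing by induction on nesting depth. These results concern different networks. Evaluating a trace backwards through the one-step unfolding of until is classical; see, *e.g.*, Roşu and Havelund (2005).

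**Fixed points.** Describing logical semantics by fixed points of a recurrent network is familiar from logic programming (Hölldobler and Kalinke 1994). The counting step below is the idea behind Robert's theorem: a network of $N$ automata with acyclic dependencies reaches its unique fixed point within $N$ steps (Robert 1986; see also Gadouleau 2023). The contribution of this note is to apply that idea to the theorem of Luo et al. The step is proved in full.

## Relationship between Satisfaction and Fixed Points

We first recall the network.

**Definition 1** (Luo et al. 2022). *Let $\phi$ have sub-formulae $\phi_1,\ldots,\phi_L$. The parameters $\mathbf{C}_\phi,\mathbf{A}_\phi\in\mathbb{Z}^{L\times L}$ and $\mathbf{b}_\phi\in\mathbb{Z}^L$ are specified row by row:*

| $\phi_j$ | $j$-th entry of $\mathbf{C}_\phi\mathbf{x}+\mathbf{A}_\phi\mathbf{x}'+\mathbf{b}_\phi$ |
|---|---|
| an atom | $x_j$ |
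| $\neg\phi_k$ | $1-x_k$ |
| $\phi_k\wedge\phi_l$ | $x_k+x_l-1$ |
| $\mathsf{X}\phi_k$ | $x'_k$ |
| $\phi_k\,\mathsf{U}\,\phi_l$ | $x_k+2x_l+x'_j-1$ |

These are the weights of Definitions 3 and 4 of Luo et al. The table makes two points explicit.

- Their auxiliary vertex $v_{\mathsf{X}\phi_k}$ stands for $\phi_k$ at the next state, so its weight goes into column $k$ of $\mathbf{A}_\phi$. This agrees with their Definition 6 and Example 2.
- When $k=l$, the two weights add. Some such convention is necessary: with a single weight $1$, the coordinate of $p\wedge p$ would always be $0$ and the theorem would fail. Formulae without repeated operands are unaffected.

**Definition 2** (Luo et al. 2022). *Let $\pi=s_0,\ldots,s_n$ be a trace and $T\in\mathbb{N}$. Set $(\mathbf{x}^{(0)}_{s_i})_j=1$ if $\phi_j$ is an atom in $s_i$, and $0$ otherwise. Starting from $\mathbf{z}_{n+1}=\mathbf{0}$, compute for $i=n,\ldots,0$*

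$$
\mathbf{x}^{(t)}_{s_i}=\sigma\big(\mathbf{C}_\phi\mathbf{x}^{(t-1)}_{s_i}+\mathbf{A}_\phi\mathbf{z}_{i+1}+\mathbf{b}_\phi\big)\quad(1\le t\le T),\qquad \mathbf{z}_i=\mathbf{x}^{(T)}_{s_i}. \tag{1}
$$

*The* trace classifier *returns $\mathcal{T}_\phi(\mathbf{x}^{(0)}_{s_i},T)=\mathbf{z}_i$.*

We compare these outputs with the values they ought to have.

**Definition 3.** *For $0\le i\le n$, the* truth vector *$\mathbf{y}_i\in\{0,1\}^L$ has $(\mathbf{y}_i)_j=1$ if and only if $\pi_i\models\phi_j$. In addition, $\mathbf{y}_{n+1}=\mathbf{0}$.*

**Property 1.** *For $0\le i\le n$,*
$$\mathbf{y}_i=\sigma(\mathbf{C}_\phi\mathbf{y}_i+\mathbf{A}_\phi\mathbf{y}_{i+1}+\mathbf{b}_\phi).$$

*Proof.* Put $\mathbf{x}=\mathbf{y}_i$ and $\mathbf{x}'=\mathbf{y}_{i+1}$ in the table. Each entry is an integer, which $\sigma$ maps to $1$ if it is positive and to $0$ otherwise. So we need the $j$-th entry to be positive exactly when $\pi_i\models\phi_j$.

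In the first four rows, positivity means respectively that $x_j=1$, that $x_k=0$, that $x_k=x_l=1$, and that $x'_k=1$. These are the first four satisfaction clauses, since $x'_k=1$ says that $i<n$ and $\pi_{i+1}\models\phi_k$.

In the last row, positivity means that $x_l=1$ or $x_k=x'_j=1$. The first alternative says that $i$ itself is a witness at $i$. The second says that $\pi_i\models\phi_k$ and there is a witness at $i+1$, that is, some $r>i$ is a witness at $i$. ∎

**Theorem 1.** *Let $\phi$ be an LTL$_f$ formula with $L$ sub-formulae, of which $m$ are not atoms. For every trace $\pi=s_0,\ldots,s_n$ and every $T\ge m$, we have $\mathbf{z}_i=\mathbf{y}_i$ for all $i$. In particular,*
$$\big(\mathcal{T}_\phi(\mathbf{x}^{(0)}_{s_0},L)\big)_L=1\quad\text{if and only if}\quad\pi\models\phi.$$

*Proof.* Suppose that $\mathbf{z}_i\ne\mathbf{y}_i$, with $i$ as large as possible. Then $i\le n$ and $\mathbf{z}_{i+1}=\mathbf{y}_{i+1}$. So at $s_i$, equation (1) iterates the map
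$$F(\mathbf{x})=\sigma(\mathbf{C}_\phi\mathbf{x}+\mathbf{A}_\phi\mathbf{y}_{i+1}+\mathbf{b}_\phi),$$
which fixes $\mathbf{y}_i$ by Property 1. Call coordinate $j$ *wrong at time $t$* if $(\mathbf{x}^{(t)}_{s_i})_j\neq(\mathbf{y}_i)_j$.

An atomic coordinate is never wrong, since it starts at its correct value in $\{0,1\}$ and $F$ copies that value. For any other $j$, the entry $(F(\mathbf{x}))_j$ depends only on $x_1,\ldots,x_{j-1}$. If $j$ is wrong at time $t\ge1$, then $F(\mathbf{x}^{(t-1)}_{s_i})$ and $F(\mathbf{y}_i)$ differ at $j$, so a smaller coordinate is wrong at time $t-1$.

Some coordinate is wrong at time $T$. Going back to time $0$ therefore produces $T+1>m$ distinct non-atomic coordinates, a contradiction.

The final assertion follows by taking $T=L$ and reading the last entry of $\mathbf{z}_0=\mathbf{y}_0$. ∎

That assertion is Theorem 1 of Luo et al. The next example shows how an error is traced back.

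**Example 1.** *Let $\phi=(\neg p)\,\mathsf{U}\,q$, with sub-formulae $p,q,\neg p,\phi$, and let $\pi=\emptyset,\{q\}$. Then $m=2$, $\mathbf{y}_1=(0,1,1,1)$ and $\mathbf{y}_0=(0,0,1,1)$. With $T=2$, the iterates at $s_0$ are*
$$(0,0,0,0),\qquad(0,0,1,0),\qquad(0,0,1,1).$$
*Coordinate 4 is wrong at time 1 because coordinate 3 is wrong at time 0. An error at time 2 would need a third non-atomic coordinate.*

**Number of iterations.** As a bound in terms of $m$, the condition $T\ge m$ is sharp. Let $\phi$ be a proposition $p$ preceded by $m$ negations, and let $T<m$. The output coordinate $m+1$ is determined by the initial value of coordinate $m+1-T\ge2$, which is $0$ on every trace. So the output is constant, whereas the truth value of $\phi$ is not.

**Comparison with the inductive proof.** Any proof has to check the five kinds of rows, since they define the network. The inductive proof checks them inside two nested inductions. In each case it must establish that the values read have already become correct, at the right position and iteration. Here the check is a single substitution of truth values, and no schedule saying when each coordinate becomes correct is formulated or maintained. The two inductions shrink to choosing the last faulty state and counting a decreasing sequence, and neither step distinguishes among $\neg$, $\wedge$, $\mathsf{X}$ and $\mathsf{U}$.

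## Conclusions

The simulation theorem of Luo et al. follows from two facts about their network: the truth vectors solve its update equation, and within a state each non-atomic coordinate reads only earlier ones. The same proof shows that one iteration per non-atomic sub-formula evaluates every sub-formula at every position.
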